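# Block diagonal approximation within $N^{\varepsilon}$ in the spectral norm, and similarity matrices for noisy data from independent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generic data from independent subspaces, the clusters are the diagonal blocks of the shape interaction matrix. This paper studies how to find hidden blocks under noise that is small only in the spectral norm. Given a symmetric $N\times N$ matrix and pairs of indices to be separated, one seeks the partition whose off-block part has the least spectral norm. Elementary methods approximate this minimum within $O(\sqrt N)$. It is shown that, for every fixed $\varepsilon>0$, a deterministic algorithm approximates it within $O(N^{\varepsilon})$ in polynomial time, with an exponent that depends on $\varepsilon$. No constant factor is possible unless $\mathrm P=\mathrm{NP}$. If the rank and the number of subspaces are known, this yields an exact similarity matrix for generic data from independent subspaces under arbitrary small noise. For each data set, the tolerated noise is within $O(N^{\varepsilon})$ times the condition number of a level at which noise can split a cluster. The same method gives an $O(N^{\varepsilon})$-approximation for min-max correlation clustering and min-max cut problems on weighted graphs, improving the factor $O(\sqrt N)$ of Charikar, Gupta and Schwartz.

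*Keywords:* Subspace segmentation; Similarity matrix; Shape interaction matrix; Spectral norm; Min-max cut; Correlation clustering

## 1. Introduction

Let the columns of $\mathbf W_0\in\mathbb R^{D\times N}$ come from a union of independent subspaces $S_1,\dots,S_M$, and suppose that only $\mathbf W=\mathbf W_0+E$ is observed. We wish to

1) measure how large $\|E\|$ can be before the clusters are lost,
2) compute a similarity matrix in polynomial time up to nearly that level.

Costeira and Kanade [2] introduced the shape interaction matrix, the orthogonal projection onto the row space of the data, to segment rigid motions. Aldroubi, Sekmen, Koku and Cakmak [1] proved that, for generic noiseless data, its nonzero entries form a graph whose components are the clusters. Noise destroys this zero pattern. Robust variants perform well in experiments [3,4]. Guarantees under noise exist for sparse subspace clustering [5–7]. They allow dependent subspaces, but need conditions on the position of the subspaces and the spread of the points.

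A bound on $\|E\|$ controls the change in the shape interaction matrix in the spectral norm. The natural replacement for connectivity is therefore the least spectral norm of an off-diagonal block that separates two given points. This is a minimum over exponentially many cuts. Thresholding the entries approximates it within $O(N)$. A minimum cut in the graph of squared entries approximates it within $O(\sqrt N)$, or within $\sqrt r$ for a matrix of rank $r$. For general symmetric matrices, no method that sees only the absolute values of the entries can improve on the order $\sqrt N$ (Example 1).

The same barrier appears in graph partitioning. Puleo and Milenkovic [8] introduced clustering objectives that bound the error at every vertex, and obtained constant factors on unweighted complete graphs. For weighted graphs, Charikar, Gupta and Schwartz [9] gave an $O(\sqrt N)$-approximation; see also [10]. To our knowledge this factor has not been improved, even for an $s$–$t$ cut that minimizes the largest cut weight at a vertex.

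We treat both problems through one query game. The algorithm proposes partitions, and each poor proposal is answered by an *objection*, a statement that is nearly true of the optimal partition. Objections reveal large groups of points that lie almost entirely in one optimal class. Two smaller problems remain: labeling the groups, and labeling the exceptional points inside them. The main step shows that a failure in the second problem gives an objection for the first, so both can be handled recursively.

The game is related to learning from equivalence queries [11] and to clustering with split and merge requests [12]. Lemma 1 uses the standard expander decomposition of [13]. The passage from a spectral norm to a combinatorial statement in Lemma 3 was suggested by the comparison of quantum and classical query complexity on small domains in [14]. The hardness proof follows the junta method of [15].

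### 1.1. Paper contributions

- For each fixed $\varepsilon>0$, a partition that separates prescribed pairs and minimizes the spectral norm of the off-block part of a symmetric matrix, up to a factor $O(N^\varepsilon)$, is computed in polynomial time (Theorem 3).
- For generic data from independent subspaces, with known rank and known $M$, an exact similarity matrix is computed from noisy data. The noise tolerance is optimal for each data set up to $O(N^\varepsilon)$ times the condition number (Theorem 5 and Proposition 1). No distribution is assumed for the data or the noise.
- Min-max correlation clustering, multicut, multiway cut and $s$–$t$ cut on weighted graphs are approximated within $O(N^\varepsilon)$ in polynomial time, again for fixed $\varepsilon$ (Theorem 6).
- Approximation within any constant is NP-hard, both for shape interaction matrices of well-conditioned data and for weighted min-max $s$–$t$ cut (Theorem 7).

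The exponent of the running time grows very quickly as $\varepsilon\to0$. The algorithms are not meant for practical use.

## 2. Preliminaries

Throughout, $N\ge2$, $\ell=\log_2N$, and $\|\cdot\|$ is the spectral norm. The submatrix of $A$ with rows in $X$ and columns in $Y$ is $A[X,Y]$. Running time counts arithmetic operations and comparisons, and a symmetric eigendecomposition is charged $O(N^3)$ operations.

**Definition 1** *(Independent subspaces, generic data).* Nonzero subspaces $S_1,\dots,S_M$ are *independent* if their sum is direct. Data from a subspace of dimension $d$ are *generic* if there are more than $d$ points and any $d$ of them are linearly independent.

**Definition 2** *(Similarity matrix, shape interaction matrix).* A symmetric matrix $\Xi$ is a *similarity matrix* if $\Xi(i,j)\ne0$ exactly when points $i$ and $j$ come from the same subspace. The *shape interaction matrix* of a data matrix is the orthogonal projection onto its row space.

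**Theorem 1** *([1, Theorem 3]). For generic data from independent subspaces, the connected components of the graph of nonzero entries of the shape interaction matrix are the clusters.*

**Definition 3** *(Labeling, coupling).* A *labeling* of a finite set $V$ is a map $y:V\to\mathbb N$. It *separates* $u$ and $v$ if $y(u)\ne y(v)$. For a symmetric matrix $A$ indexed by $V$, the matrix $\operatorname{off}_y(A)$ keeps the entries $A(u,v)$ with $y(u)\neq y(v)$ and is zero elsewhere. The *coupling* of $i\ne j$ is
$$\kappa_A(i,j)=\min_{y(i)\ne y(j)}\|\operatorname{off}_y(A)\|=\min_{X:\ i\in X,\ j\notin X}\|A[X,X^c]\|. \tag{2.1}$$

The two minima agree. If $X$ is the class of $i$, then $A[X,X^c]$ is a submatrix of $\operatorname{off}_y(A)$, and the norms are equal when $y$ takes two values. The second expression gives
$$|\kappa_A(i,j)-\kappa_{A'}(i,j)|\le\|A-A'\|. \tag{2.2}$$
Also, $\|\operatorname{off}_y(A)\|$ is within a factor $2$ of the distance from $A$ to the matrices that are block diagonal with respect to $y$.

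In a weighted graph, the *volume* of a vertex set is the sum of its degrees. The *conductance* of a cut is its weight divided by the smaller of the two volumes. We use Cheeger's inequality in its algorithmic form [16].

**Theorem 2** *(Cheeger's inequality). Given a weighted graph without isolated vertices and $\phi>0$, one can in polynomial time either find a cut of conductance at most $\phi$, or conclude that every cut has conductance at least $\phi^2/4$.*

**Definition 4** *(Objection).* Let $y$ and $x$ be labelings of $V$. An *objection* to $y$ has one of two forms.

- A *join objection* is a pair $(p,q)$ of probability distributions on $V$ such that no label of $y$ occurs in both supports. Its *$x$-error* is
$$\min_b\big[p(\{v:x(v)\ne b\})+q(\{v:x(v)\ne b\})\big].$$
- A *split objection* is a probability distribution $\nu$ on pairs $(u,v)$ with $y(u)=y(v)$, where $u=v$ is allowed. Its *$x$-error* is the probability that $x(u)=x(v)$.

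The *footprint* of the objection is $p+q$ in the first case and the sum of the two marginals of $\nu$ in the second. It has total mass $2$. A *respondent* on $V$ is any procedure that answers each queried labeling with an objection to it.

A nonempty set used as one side of a join objection stands for its uniform distribution.

**Definition 5** *(Eliminator).* Fix $N$ and a real number $k>1$, and let $\Lambda\ge1$. An *$(n,\Lambda)$-eliminator* is an algorithm whose input consists of

- disjoint sets $T\ne\emptyset$ and $F$ with $|T\cup F|\le N$ and $|F|<n$,
- a labeling $y_0$ of $T$ and a respondent on $T\cup F$.

It queries extensions of $y_0$ and returns an objection to $y_0$ on $T$. For every labeling $x$ of $T\cup F$ and every $\eta\ge0$ with $\Lambda\eta<1/k$, it must satisfy the following: if all answers received have $x$-error at most $\eta$, then the output has $x$-error at most $\Lambda\eta$. Its *cost* is its worst-case running time over all respondents, with each query counted as one step.

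For $n\le1$ the set $F$ is empty, and a single query is an $(n,1)$-eliminator. An eliminator remains one if $n$ is decreased or $\Lambda$ is increased.

## 3. Main results

Theorem 3 is the approximation result for matrices. It follows from Theorem 4, which says that no respondent can remain nearly consistent with a hidden labeling through polynomially many well-chosen queries.

**Theorem 3.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon\ge1$ and a deterministic polynomial-time algorithm with the following property. Given a symmetric $A\in\mathbb R^{N\times N}$ and a set $\mathcal D$ of pairs of distinct indices, it returns a labeling $y$ that separates every pair in $\mathcal D$ and satisfies*
$$\|\operatorname{off}_y(A)\|\le C_\varepsilon N^{\varepsilon}\,\|\operatorname{off}_x(A)\|$$
*for every labeling $x$ that separates every pair in $\mathcal D$.*

**Theorem 4.** *For every $\varepsilon>0$ there are a constant $c_\varepsilon>0$ and a deterministic algorithm of polynomial cost with the following property. When it queries any respondent on $N$ points, then for every labeling $x$ at least one of the answers has $x$-error at least $c_\varepsilon N^{-\varepsilon}$.*

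The proofs rest on three lemmas. For a weighted graph and a vertex set $Y$, let $\operatorname{cut}_x(Y)$ be the weight of the edges inside $Y$ whose ends are separated by $x$.

**Lemma 1.** *Let $y$ be a labeling of $V$, where $|V|\le N$. Let $H$ be a graph on $V$ of total weight $w>0$ in which $y$ separates the ends of every edge, and let $\beta$ be a nonnegative measure on $V$. From $y,H,\beta$ one can compute in polynomial time a join objection to $y$ with the following property. If a labeling $x$ and a number $\eta\geq0$ satisfy*
$$\operatorname{cut}_x(Y)\le\eta\,\beta(Y)\qquad\text{for all }Y\subseteq V, \tag{3.1}$$
*then its $x$-error is at most $1152\,\ell^2\eta\,\beta(V)/w$.*

**Proof.** Color the labels of $y$ greedily with two colors so that edges of total weight at least $w/2$ join different colors. Delete the other edges. This preserves (3.1). Let $e(Y)$ be the remaining weight inside $Y$, and put $\phi=1/(6\ell)$.

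Start with the single part $V$. In each part, discard the isolated vertices of the induced graph and apply Theorem 2 to what is left. If a cut is found, split the part and continue.

We claim that the sum over the parts of $e(Y)(2\ell-\log_2|Y|)$ never decreases. This is clear when vertices are discarded. Suppose $Y$ is split into $Y_1,Y_2$, with $|Y_1|\le|Y_2|$, by a cut of weight $a$. Then $a\le\phi(2e(Y_1)+a)$, so $a\le e(Y_1)/(2\ell)$. Losing the cut edges lowers the sum by at most $2\ell a\le e(Y_1)$. Since $|Y_1|\le|Y|/2$, the edges inside $Y_1$ raise it by at least $e(Y_1)$. This proves the claim.

The sum starts at $\ell w/2$ or more, so the final parts satisfy $\sum e(Y)\ge w/4$. Choose a final part $Y$ with $e(Y)>0$ and
$$\beta(Y)/e(Y)\le4\beta(V)/w .$$
Its induced graph is bipartite, and each side has volume $e(Y)$. Let $p$ and $q$ be the normalized degrees on the two sides.

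Let $b$ be the label of $x$ with the largest volume in this graph. Every other class of $x$ has at most half of the volume, so its boundary weighs at least $\phi^2/4$ times its volume. The boundaries weigh at most $2\operatorname{cut}_x(Y)$ in total. Hence the $x$-error is at most
$$\frac{8\operatorname{cut}_x(Y)}{\phi^2e(Y)}\le\frac{32\,\eta\,\beta(V)}{\phi^2w}=\frac{1152\,\ell^2\eta\,\beta(V)}{w}.\qquad\square$$

**Lemma 2.** *Let $\rho\ge1$. Let $\mathcal E_1$ be an $(n/\rho,\Lambda_1)$-eliminator and $\mathcal E_2$ an $(n/k,\Lambda_2)$-eliminator. Then there is an $(n,\Lambda)$-eliminator with*
$$\Lambda=c\,\ell^3(\Lambda_1+\rho)\Lambda_2,\qquad c=46080,$$
*whose cost is at most $N^{O(1)}$ times the product of the costs of $\mathcal E_1$ and $\mathcal E_2$.*

**Proof.** Let $\mathcal O$ be the respondent on $T\cup F$, and fix $s\in T$. The construction does not use $x$ or $\eta$. For the analysis, fix them with $\Lambda\eta<1/k$, and assume that all answers of $\mathcal O$ have $x$-error at most $\eta$. Put $\eta'=4\ell\eta$, so that $\eta'<1/k$.

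*Step 1: the state.* Each point of $F$ is *loose*, *grouped* or *removed*. At first all are loose. Let $K$ consist of $T$ and the grouped points. We maintain three properties.

(a) The grouped points are partitioned into *groups* of at least $k$ points. For each group $g$ there is a label $x(g)$ that $x$ takes on all but at most $\eta'|g|$ points of $g$.

(b) A loose point $v$ may have a *proxy*. This is a nonempty set $P_v\subseteq K$ such that $x$ differs from $x(v)$ on at most a fraction $\eta'$ of $P_v$.

(c) Each removed point has a representative that is not removed and has the same $x$-label.

In a query to $\mathcal O$, a removed point receives the label of its representative. In the answer it is replaced by its representative, which does not change the error. We can therefore ignore removed points.

*Step 2: a respondent $\mathcal O'$ on $K$.* Given a labeling $y$ of $K$, the following procedure either returns an objection of error at most $5\eta'$ or updates the state.

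Suppose first that in some proxy no label of $y$ covers at least half of the points. Collect its label classes until they cover at least a quarter. This divides the proxy into two parts with no common label, each holding at least a quarter of it. Return these parts as a join objection. By (b), the error is at most $4\eta'$.

Otherwise, extend $y$ to the loose points. If $v$ has a proxy, let $y(v)$ be a label that covers at least half of $P_v$, and put
$$P_v'=\{u\in P_v:y(u)=y(v)\}.$$
Then $x$ differs from $x(v)$ on at most a fraction $2\eta'$ of $P'_v$. Give each loose point without a proxy its own new label. Now query $\mathcal O$.

Suppose the answer is a split objection. A pair containing a loose point $v$ without a proxy must be $(v,v)$; replace it by $(s,s)$. In the other pairs, replace each loose point $v$ by a uniformly distributed point of $P_v'$. Return the resulting distribution. It is a split objection on $K$ with error at most $\eta+4\eta'\le5\eta'$.

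Suppose the answer is a join objection $(p,q)$. Either $K$ or the set of loose points has $p$-mass at least $1/2$. List the masses in that set as $p_1\ge p_2\ge\cdots$. Since $\sum_{j\le N}1/j\le2\ell$, some $j$ satisfies $jp_j\ge1/(4\ell)$. Let $P$ consist of the first $j$ points. Its uniform distribution is at most $4\ell p$ pointwise. Obtain $Q$ from $q$ in the same way.

Thus $(P,Q)$ is a join objection with error at most $\eta'$, attained at some label $b$. Each of $P,Q$ lies in $K$ or consists of loose points.

(i) If $P$ or $Q$ consists of at least $k$ loose points, make that set a group and drop the proxies of its points.

If (i) does not apply, every loose point of $P\cup Q$ has $x$-label $b$, because $\eta'<1/k$. Three cases remain.

(ii) If $P\cup Q$ contains two loose points, remove one. The other now represents it and all points it represented.

(iii) If $P\cup Q$ contains exactly one loose point $v$, then one side is $\{v\}$ and the other lies in $K$. If $v$ has no proxy, make the other side its proxy.

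(iv) Otherwise, replace the side $\{v\}$, if there is such a loose side, by $P'_v$, and return the pair. It is a join objection on $K$ with error at most $3\eta'$.

Updates (i)–(iii) preserve (a)–(c). After an update, we abandon the computation in Steps 3 and 4 and restart it with the new state. Each update decreases the number of loose points plus the number of loose points without a proxy. There are therefore at most $2N$ restarts. It remains to describe a run in which the state does not change.

*Step 3: a respondent $\mathcal O''$ on $T$ and the groups.* Let $Z$ be the set of groups, regarded as new points. By (a), $x$ extends to $Z$. For $u\in K$, let $\bar u$ be the group of $u$ if $u$ is grouped, and $\bar u=u$ if $u\in T$.

Given a labeling $y$ of $T\cup Z$, label each $u\in K$ by $y(\bar u)$. Give each grouped point a *load*, initially $0$. Let $U$ denote the current set of points with load at least $1$. While $|U|<n/\rho$, do the following.

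1. Run $\mathcal E_1$ with respondent $\mathcal O'$, eliminating $U$ and keeping the labels on $K\setminus U$. It returns an objection on $K\setminus U$, with footprint $m_i$, say.
2. If $m_i$ is supported on $T$, return this objection.
3. Otherwise let $w_i=1/\max_u m_i(u)$, where $u$ runs over the grouped points. Add $w_im_i(u)$ to the load of each grouped point $u$.

Put $\eta_1=5\Lambda_1\eta'$. Since $\eta_1\le\Lambda\eta<1/k$, each objection from $\mathcal E_1$ has error at most $\eta_1$. Each round adds a point to $U$, so there are at most $N$ rounds. A load increases only while it is below $1$, and by at most $1$. Hence all loads stay below $2$.

Suppose the loop ends with $|U|\ge n/\rho$. The total load is at least $n/\rho$ and at most $2\sum w_i$. So the objections of one of the two types have total weight
$$w\ge\frac{n}{4\rho}. \tag{3.2}$$
Keep only that type. Call a grouped point $u$ *exceptional* if $x(u)\ne x(\bar u)$. By (a), the exceptional points of a group $g$ carry total load at most $2\eta'|g|$.

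If the kept objections are split objections $\nu_i$, draw $(u,v)$ from $\sum w_i\nu_i/w$ and return the distribution of $(\bar u,\bar v)$. If $x(\bar u)=x(\bar v)$, then $x(u)=x(v)$ or one of $u,v$ is exceptional. By (3.2), the error is at most
$$\eta_1+2\eta'n/w\le(5\Lambda_1+8\rho)\eta' .$$

If they are join objections $(p_i,q_i)$, form a graph $H$ on $T\cup Z$. For all $i,u,v$, add weight $w_ip_i(u)q_i(v)$ to the edge $\{\bar u,\bar v\}$. The total weight is $w$, and $y$ separates the ends of every edge. Let $b_i$ be a label that attains the error of $(p_i,q_i)$.

Fix $Y\subseteq T\cup Z$. A triple $(i,u,v)$ contributes to $\operatorname{cut}_x(Y)$ only if one of the following holds:

- $x(u)\ne b_i$ and $\bar v\in Y$;
- $x(v)\ne b_i$ and $\bar u\in Y$;
- $u$ or $v$ is an exceptional point of a group in $Y$.

Because the weights are products, the first two cases contribute at most
$$\eta_1\sum_iw_i\big[q_i(\{v:\bar v\in Y\})+p_i(\{u:\bar u\in Y\})\big]=\eta_1\sum_{z\in Y}\deg_H(z).$$
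The third contributes at most $2\eta'\sum_{g\in Y\cap Z}|g|$. So (3.1) holds with $\eta'$ in place of $\eta$, for the computable measure
$$\beta(Y)=5\Lambda_1\sum_{z\in Y}\deg_H(z)+2\sum_{g\in Y\cap Z}|g| .$$
By (3.2), $\beta(T\cup Z)\le(10\Lambda_1+8\rho)w$. Return the objection given by Lemma 1.

In every case, the answer of $\mathcal O''$ has error at most
$$11520\,\ell^2(\Lambda_1+\rho)\eta'=c\,\ell^3(\Lambda_1+\rho)\eta .$$

*Step 4: eliminating the groups.* We have $|Z|\le|F|/k<n/k$ and $|T\cup Z|\le N$. Run $\mathcal E_2$ on $y_0$ with respondent $\mathcal O''$, eliminating $Z$. Since $\Lambda\eta<1/k$, its guarantee applies, and the output has error at most $\Lambda\eta$.

There are at most $2N+1$ runs of $\mathcal E_2$. Each of its queries causes at most $N$ runs of $\mathcal E_1$, and each query at either level needs $N^{O(1)}$ further operations. These counts hold for any respondent, which gives the cost bound. $\square$

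**Lemma 3.** *Fix an integer $J\ge1$. Given a symmetric $A\in\mathbb R^{N\times N}$ and a labeling $y$ with $\operatorname{off}_y(A)\ne0$, one can compute in polynomial time a join objection to $y$ whose $x$-error, for every labeling $x$, is at most*
$$9216\cdot4^J\ell^2N^{1/J}\,\frac{\|\operatorname{off}_x(A)\|^2}{\|\operatorname{off}_y(A)\|^2}.$$

**Proof.** Let $S$ be a diagonal matrix of signs that are constant on the classes of $y$, and put $B=(A-SAS)/2$. If the signs of the classes are independent and uniform, then $\mathbb EB=\operatorname{off}_y(A)/2$. Let $\xi$ be a unit eigenvector of $\operatorname{off}_y(A)$ for an eigenvalue of largest modulus. Applying the method of conditional expectations to $\xi^TB\xi$, we find signs with $\|B\|\ge\|\operatorname{off}_y(A)\|/2$.

Rescale $A$ so that $\|B\|=1$, and put $\delta=\|\operatorname{off}_x(A)\|$. Then
$$\delta\le2\|\operatorname{off}_x(A)\|/\|\operatorname{off}_y(A)\|. \tag{3.3}$$

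The numbers $\|B^{2^j-1}\|_F^2$, $0\le j\le J$, start at $N$ and are all at least $1$. Hence for some $h=2^j-1$ with $j<J$,
$$\|B^h\|_F^2\le N^{1/J}\|B^{2h+1}\|_F^2 .$$
Let $\Gamma=B^{2h+1}$. Give the edge $\{u,v\}$ the weight $\Gamma(u,v)^2$, and put $\beta(v)=\|B^he_v\|^2$. The power is odd, so every edge of positive weight joins opposite signs of $S$, and $y$ separates its ends. The total weight is $w=\|\Gamma\|_F^2/2$, so $\beta(V)/w\le2N^{1/J}$.

Let $\Delta$ be a diagonal sign matrix that is constant on the classes of $x$, and write $[A,\Delta]=A\Delta-\Delta A$. Then $[A,\Delta]=[\operatorname{off}_x(A),\Delta]$ has norm at most $2\delta$. Since $S$ and $\Delta$ commute, $\|[B,\Delta]\|\le2\delta$ as well. Grouping the terms with $a\ge h$ and those with $a<h$ gives
$$[\Gamma,\Delta]=\sum_{a=0}^{2h}B^a[B,\Delta]B^{2h-a}=B^hR_1+R_2B^h,\qquad\|R_1\|+\|R_2\|\le2^{J+1}\delta .$$
The rows of $B^h$ indexed by $Y$ have squared Frobenius norm $\beta(Y)$, and so do the columns. Therefore the $Y\times Y$ submatrix of $[\Gamma,\Delta]$ has squared Frobenius norm at most $4^{J+1}\delta^2\beta(Y)$.

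For independent uniform signs on the classes of $x$, the mean of that squared norm is $4\operatorname{cut}_x(Y)$. Thus (3.1) holds with $\eta=4^J\delta^2$. Lemma 1 and (3.3) give the bound. $\square$

**Proof of Theorem 4.** Fix an integer $t\ge2/\varepsilon$ and put $k=N^{1/t}$. Implied constants and exponents below do not depend on $N$.

**Claim 1.** *For $0\le j\le t$ and every fixed $\alpha>0$, there is a $(k^j,O(N^\alpha))$-eliminator of polynomial cost.*

**Proof of claim.** For $j=0$ one query suffices. Assume the claim for some $j<t$ and all $\alpha$. Given $\alpha$, put
$$\rho=N^{\alpha/2},\qquad h=\lceil2/\alpha\rceil,\qquad n_i=k^{j+1}\rho^{\,i-h}\quad(0\le i\le h).$$
Then $n_0\le1$, $n_{i+1}/\rho=n_i$ and $n_i/k\le k^j$. Take a $(k^j,\Lambda_2)$-eliminator $\mathcal E_2$ of polynomial cost with $\Lambda_2=O(N^{\alpha/(4h)})$. Put $L=2c\,\ell^3\Lambda_2$.

A single query is an $(n_0,\rho)$-eliminator. Together with $\mathcal E_2$, Lemma 2 turns an $(n_i,\rho L^i)$-eliminator into an $(n_{i+1},\rho L^{i+1})$-eliminator. After $h$ steps we have $n_h=k^{j+1}$ and
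$$\rho L^h=O(N^{3\alpha/4}\ell^{3h})=O(N^\alpha).$$
The cost is polynomial because $h$ is a constant. $\square$

Use the claim with $j=t$ and $\alpha=\varepsilon/2$ to obtain an $(N,\Lambda)$-eliminator with $\Lambda=O(N^{\varepsilon/2})$. Run it with $T$ equal to one point $s$ and $F$ equal to the other $N-1$ points.

The only objection on $\{s\}$ is the split objection concentrated on $(s,s)$, and its error is $1$ for every $x$. Let $\eta$ be the largest $x$-error among the answers. If $\Lambda\eta<1/k$, the output would have error less than $1$. Hence $\eta\ge1/(k\Lambda)\ge c_\varepsilon N^{-\varepsilon}$. $\square$

**Proof of Theorem 3.** Fix an integer $J\ge2/\varepsilon$ and run the algorithm of Theorem 4. Answer a query $y$ as follows.

- If $y$ fails to separate a pair in $\mathcal D$, return the split objection concentrated on that pair.
- Otherwise, record $y$. If $\operatorname{off}_y(A)=0$, stop and output $y$. If not, return the objection of Lemma 3.

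At the end, output the recorded labeling with the smallest $\|\operatorname{off}_y(A)\|$.

An early stop gives an optimal labeling, so assume there is none. Let $x$ separate all pairs in $\mathcal D$. Every split answer has $x$-error $0$. By Theorem 4, some recorded $y$ therefore satisfies
$$c_\varepsilon N^{-\varepsilon}\le9216\cdot4^J\ell^2N^{\varepsilon/2}\,\frac{\|\operatorname{off}_x(A)\|^2}{\|\operatorname{off}_y(A)\|^2}.$$
Since $\ell^2N^{3\varepsilon/2}=O(N^{2\varepsilon})$, the theorem follows. $\square$

### 3.1. Shape interaction matrix under noise

**Assumptions 1** *(Assumptions on data).* The columns of $\mathbf W_0$ are generic data from $M$ independent subspaces. The matrix $\mathbf W_0$ has rank $r$, nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and shape interaction matrix $\Pi_0$. We observe $\mathbf W=\mathbf W_0+E$, and $r$ and $M$ are known.

**Definition 6** *(Margin).* The *margin* $\gamma$ of $\mathbf W_0$ is the minimum of $\kappa_{\Pi_0}(i,j)$ over distinct points $i,j$ from the same subspace.

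By Theorem 1, $\gamma>0$, and $\kappa_{\Pi_0}(i,j)=0$ for points from different subspaces.

---

**Algorithm 1:** Similarity matrix for noisy data.

**Data:** $\mathbf W$, $r$, $M$, and a fixed $\varepsilon>0$.

**Result:** A matrix $\Xi_{\mathbf W}$.

1. Let $\Pi$ be the projection onto the top $r$ right singular vectors of $\mathbf W$.
2. For each pair $i<j$, apply Theorem 3 to $\Pi$ with this single pair as $\mathcal D$. Put $\hat\kappa(i,j)=\|\operatorname{off}_y(\Pi)\|$ for the labeling $y$ returned.
3. Choose $\tau\geq0$ so that the graph with edges $\{i,j\}$, $\hat\kappa(i,j)>\tau$, has $M$ components.
4. Set $\Xi_{\mathbf W}(i,j)=1$ if $i$ and $j$ lie in the same component, and $0$ otherwise.

---

**Theorem 5.** *Under Assumptions 1, Algorithm 1 computes a similarity matrix for the clusters of $\mathbf W_0$ in polynomial time whenever*
$$\|E\|\le\frac{\gamma\,\sigma_r}{8\,C_\varepsilon N^\varepsilon}.$$

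**Proof.** The $(r+1)$st singular value of $\mathbf W$ is at most $\|E\|$. Thus
$$\sigma_r\|\Pi_0(I-\Pi)\|\le\|\mathbf W_0(I-\Pi)\|\le\|E\|+\|\mathbf W(I-\Pi)\|\le2\|E\|.$$
The two projections have equal rank, so
$$\|\Pi-\Pi_0\|=\|\Pi_0(I-\Pi)\|\le\frac{\gamma}{4C_\varepsilon N^\varepsilon}.$$

Theorem 3 gives $\kappa_\Pi\le\hat\kappa\le C_\varepsilon N^\varepsilon\kappa_\Pi$. By (2.2), $\hat\kappa(i,j)\le\gamma/4$ for points from different subspaces, and $\hat\kappa(i,j)\ge3\gamma/4$ for points from the same subspace. So $\tau=\gamma/2$ produces the clusters. The partitions for different thresholds are nested, so every threshold with $M$ components produces the same partition. $\square$

The next result shows that the bound cannot be improved, for any data set, by more than $O(N^\varepsilon\sigma_1/\sigma_r)$. At that level the observed matrix can be an exact sample from independent subspaces with a different segmentation.

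**Proposition 1.** *Under Assumptions 1, there is an $E$ with $\|E\|\le\sqrt2\,\gamma\sigma_1$ such that $\mathbf W_0+E$ has rank $r$ and its columns split into two sets whose spans meet only in $0$. This split separates two points of one cluster of $\mathbf W_0$.*

**Proof.** Choose $X$ that separates two points of one cluster and has $\|\Pi_0[X,X^c]\|=\gamma$. Let $I_X$ be the coordinate projection onto $X$. By the theorem on two projections [17], $\mathbb R^N$ is an orthogonal sum of lines and planes invariant under $\Pi_0$ and $I_X$, and both projections have rank one on each plane.

On such a plane, the range of $\Pi_0$ makes an angle $\theta\le\pi/4$ with the range or the kernel of $I_X$, and $\sin\theta\cos\theta\le\gamma$. Rotate it onto that line. This gives a projection $\Pi'$ of rank $r$ that commutes with $I_X$ and satisfies
$$\|\Pi'-\Pi_0\|=\max\sin\theta\le\min\{\sqrt2\,\gamma,\ 1/\sqrt2\}.$$

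Put $E=\mathbf W_0(\Pi'-\Pi_0)$, so that $\mathbf W_0+E=\mathbf W_0\Pi'$. Since $\|\Pi'-\Pi_0\|<1$, its row space is the range of $\Pi'$. That space splits along $X$, so the ranks of the two sets of columns add up to $r$. $\square$

Similarity matrices are usually built from the absolute values of the entries. Lemma 3 uses their signs, and this is necessary for Theorem 3.

**Example 1.** Let $N=2m$ with $m$ a power of two, and let
$$A=\begin{bmatrix}m\,\mathbf 1\mathbf 1^T&G\\ G^T&m\,\mathbf 1\mathbf 1^T\end{bmatrix}.$$
Take $i$ and $j$ in different halves. Any cut that splits a half has norm at least $m$. Hence $\kappa_A(i,j)=m$ if $G=\mathbf 1\mathbf 1^T$, while $\kappa_A(i,j)=\sqrt m$ if $G$ is a Hadamard matrix. The two matrices have the same absolute values.

### 3.2. Min-max clustering of weighted graphs

Consider a graph on $N$ vertices with nonnegative edge weights, in which each edge is marked positive or negative. A labeling $y$ *disagrees* with a positive edge whose ends it separates, and with a negative edge whose ends it does not separate. Let $\operatorname{dis}(y)$ be the maximum, over the vertices $v$, of the total weight of disagreeing edges at $v$.

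**Theorem 6.** *Fix $\varepsilon>0$. Given such a graph and a set $\mathcal D$ of pairs of distinct vertices, a deterministic polynomial-time algorithm minimizes $\operatorname{dis}(y)$, up to a factor $O(N^\varepsilon)$, over the labelings that separate all pairs in $\mathcal D$.*

**Proof.** Proceed as in the proof of Theorem 3, stopping if a feasible query has $\operatorname{dis}(y)=0$. For any other feasible query $y$, take a vertex $v$ that attains $\operatorname{dis}(y)$. The disagreeing edges of one sign at $v$ weigh at least $\operatorname{dis}(y)/2$. Let $q$ be the distribution on their other ends, proportional to the weights.

If that sign is positive, answer with the join objection $(\{v\},q)$. If it is negative, answer with the distribution of $(v,u)$ for $u\sim q$. In both cases the $x$-error is at most $2\operatorname{dis}(x)/\operatorname{dis}(y)$; for the join objection take $b=x(v)$.

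Apply Theorem 4 to an optimal $x$. Some feasible query satisfies $\operatorname{dis}(y)\le2c_\varepsilon^{-1}N^\varepsilon\operatorname{dis}(x)$. $\square$

The case $\mathcal D=\emptyset$ is min-max correlation clustering. With positive edges only, the problem is min-max multicut. Multiway cut and $s$–$t$ cut are special cases, since classes without a terminal can be merged into another class at no cost.

### 3.3. Hardness of constant factors

We use two known results.

*Label Cover* [18,19]. For every $\delta>0$ there is an integer $R$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $e=(a,b)$. An assignment $\lambda$ satisfies $e$ if $\pi_e(\lambda_a)=\lambda_b$. One must distinguish instances in which some assignment satisfies all edges from those in which none satisfies more than a fraction $\delta$.

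*Simon's theorem* [20]. Suppose that, at every input of a Boolean function, at most $d$ single-coordinate changes alter its value. Then the function depends on at most $d\,4^d$ coordinates.

**Theorem 7.** *For every constant $C\geq1$, it is NP-hard to approximate $\kappa_\Pi(s,t)$ within a factor $C$, even if $\Pi$ is the shape interaction matrix of a rational data matrix with condition number at most $2$. It is also NP-hard to approximate min-max $s$–$t$ cut on weighted graphs within a factor $C$.*

**Proof.** Fix an integer $K\geq2C$. Put $m=K^24^{K^2}$, and take a Label Cover instance with $\delta<1/m$.

We build a symmetric matrix $A$. Its indices are $s$, $t$, the pairs $(a,\omega)$ and the triples $(a,\omega,i)$. Here $a$ is a vertex on either side, $\omega\in\{0,1\}^R$ and $1\le i\le R$. Place an entry $1$ between $(a,\omega)$ and each $(a,\omega,i)$. These entries form disjoint stars. Place an entry $2K$, called a *tie*, between

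- $(a,\omega,i)$ and $(a,\omega\oplus e_i)$,
- $(b,\omega)$ and $(a,\omega\circ\pi_e)$ for each edge $e=(a,b)$,
- $s$ and each $(a,\mathbf 0)$, and $t$ and each $(a,\mathbf 1)$.

All other entries are zero.

Suppose $\lambda$ satisfies every edge. Put $(a,\omega)$ on side $\omega_{\lambda_a}$, and place the other indices according to their ties. No tie is cut, and exactly one edge of each star is cut. The cut edges form a matching, so $\kappa_A(s,t)\le1$.

Conversely, suppose a cut separates $s$ from $t$ and has norm at most $K$. It cuts no tie. Let $f_a(\omega)$ be the side of $(a,\omega)$. Each $f_a$ is nonconstant. Each star has at most $K^2$ cut edges, so by Simon's theorem $f_a$ depends on at most $m$ coordinates.

For an edge $e=(a,b)$ we have $f_b(\omega)=f_a(\omega\circ\pi_e)$. So every coordinate on which $f_b$ depends is the image under $\pi_e$ of one on which $f_a$ depends. At each vertex, choose independently and uniformly a coordinate on which its function depends. Each edge is then satisfied with probability at least $1/m>\delta$. Hence it is NP-hard to distinguish $\kappa_A(s,t)\le1$ from $\kappa_A(s,t)>K$.

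Read $A$ as a weighted graph. In the first case the cut weight at every vertex is at most $1$. A cut with weight at most $K$ at every vertex has norm at most $K$. This proves the statement on min-max $s$–$t$ cut.

Finally, take $\mathbf W=[\,I+\tau A\ \ \ I-\tau A\,]$ for a small rational $\tau>0$. Then $\mathbf W\mathbf W^T=2(I+\tau^2A^2)$, and its shape interaction matrix is
$$\Pi=\mathbf W^T(\mathbf W\mathbf W^T)^{-1}\mathbf W=\frac12\begin{bmatrix}I&I\\I&I\end{bmatrix}+\tau\begin{bmatrix}A&0\\0&-A\end{bmatrix}+O(\tau^2\|A\|^2).$$
A cut that separates the two copies of some index has norm at least $1/2-O(\tau\|A\|)$. Any other cut comes from a set $X$ of indices of $A$, and has norm $\tau\|A[X,X^c]\|+O(\tau^2\|A\|^2)$.

For a sufficiently small inverse-polynomial $\tau$, the condition number is at most $2$ and
$$|\kappa_\Pi(s,t)/\tau-\kappa_A(s,t)|\le1/4,$$
where $s,t$ refer to the first copies. The resulting gap is $(K-1/4)/(5/4)>C$. $\square$

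Theorem 7 concerns the approximation problem of Theorem 3. It does not assert hardness of recovery under the additional promise of Theorem 5.

## 4. Conclusion

The coupling (2.1) is a stable form of the connectivity that underlies similarity matrices for independent subspaces. For every fixed $\varepsilon>0$ it can be approximated within $O(N^\varepsilon)$ in polynomial time, while approximation within a constant is NP-hard. For generic data with bounded condition number, known rank and a known number of subspaces, this gives exact segmentation at noise within $O(N^\varepsilon)$ of a level that can split a cluster. The same elimination argument gives the factor $O(N^\varepsilon)$ for min-max clustering of weighted graphs. We do not know whether a polylogarithmic factor is attainable, or whether the exponent of the running time can be made independent of $\varepsilon$.
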